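\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\lambda}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\bF}{\mathbf F}
\newcommand{\bu}{\mathbf u}
\newcommand{\bc}{\mathbf c}
\newcommand{\M}{\mathsf M}
\newcommand{\hh}{\mathsf h}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\les}{\lessapprox}
\newcommand{\ges}{\gtrapprox}
\allowdisplaybreaks

\begin{document}
\title{Minimax Rates of Robust Kernel-based Distribution Regression\\ under Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
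\maketitle

\begin{abstract}
Windowed losses are used in kernel regression and distribution regression because noise is rarely Gaussian. Yet the learning rates proved for them are at best the least square rate $n^{-r/(2r+\beta)}$. We determine how much can be gained. If the squared Hellinger distance between the noise law and its translate by $t$ behaves like $t^\gamma$, then the minimax rate in $L^2$ is
\[
n^{-\frac{2r}{2\theta+\gamma(2r+\beta-\theta)}+o(1)},
\]
where $r$, $\beta$ and $\theta$ are the regularity, capacity and embedding indices. No shape or moment condition is placed on the noise. Up to an arbitrarily small loss in the exponent, this rate is attained by a bounded number of kernel ridge regressions on responses transformed by windows of decreasing scale. For symmetric noise, under a localization condition, the windows can be learned from the data at no cost in the exponent. Non-convexity is necessary: for noise with density proportional to $\exp(-|z|^{1/4})$, for example, no convex loss improves on the least square exponent, while the learned windows do.
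\end{abstract}

\section{Introduction}

In many applications a label belongs to a group of observations. Distribution regression (DR) treats the group as a sample from an unobserved probability measure on a compact metric space $\bar X$ (\cite{szabo}, \cite{fang}, \cite{bachoc}). In the first stage, $n$ independent pairs $(x_i,y_i)$ are drawn, where $x_i$ is a probability measure on $\bar X$ and $y_i\in\R$. In the second stage, points $x_{i,1},\dots,x_{i,d}$ are drawn independently from $x_i$. We observe $\hat D=\{(\{x_{i,s}\}_{s=1}^d,y_i)\}_{i=1}^n$. Ordinary regression is the case in which each $x_i$ is a Dirac measure.

Let $k$ be a Mercer kernel on $\bar X$ with reproducing kernel Hilbert space (RKHS) $H$. A measure $x$ is represented by its mean embedding $\mu_x=\int k(\cdot,v)\,dx(v)$, and the $i$-th bag by $\mu_{\hat x_i}=\frac1d\sum_sk(\cdot,x_{i,s})$. Let $K$ be a Mercer kernel on the set $X_\mu$ of mean embeddings, with RKHS $\HK$. Yu, Ho and Zhou \cite{yhz} proposed the robust distribution regression (RDR) scheme
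\begin{equation}\label{rdr}
\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^nl_\sigma\big(f(\mu_{\hat x_i})-y_i\big)+\la\|f\|_K^2\Big\},\qquad l_\sigma(u)=\sigma^2V(u^2/\sigma^2).
\end{equation}
Here $V$ is a windowing function, $\sigma$ is a scale, and $l_\sigma$ need not be convex. Their motivation is that least squares is suboptimal for non-Gaussian noise. They obtain the least square rate when $\sigma$ grows like a power of $n$, a regime in which the estimator approaches the least square estimator.

This leaves three questions, which to our knowledge are open for ordinary kernel regression as well. What is the best rate for a given non-Gaussian noise? Which windows and scales attain it? Is non-convexity needed? Our contributions are as follows.

(i) We find the minimax exponent under the usual regularity and capacity conditions. It depends on the noise through one index $\gamma\in[0,2]$, and it beats the least square exponent whenever $\gamma<2$.

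(ii) We attain this exponent without solving any non-convex problem. The algorithm runs a bounded number of ridge regressions, using windows that can be learned from residuals.

(iii) For a natural family of noise laws, we prove that \eqref{rdr} cannot beat the least square exponent with any convex loss.

\section{Main results}

We assume that
\[
y_i=f_\rho(\mu_{x_i})+\xi_i,
\]
where the $\xi_i$ are i.i.d.\ with law $P$ and are independent of the measures and the bags. Let $\rho$ be the law of $(\mu_{x_i},y_i)$, and let $\|\cdot\|_\rho$ be the $L^2$ norm under its first marginal. The kernels are normalized by $k(v,v)\le1$ and $K(\mu,\mu)\le1$. With $K_\mu=K(\mu,\cdot)$, we assume that for some $\alpha\in(0,1]$ and $L>0$,
\begin{equation}\label{holder}
\|K_\mu-K_{\mu'}\|_K\le L\|\mu-\mu'\|_H^\alpha,\qquad\mu,\mu'\in X_\mu.
\end{equation}
Let $L_Kf=\E[f(\mu_x)K_{\mu_x}]$ be the integral operator. The \emph{regularity condition} is
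\begin{equation}\label{reg}
f_\rho=L_K^rg_\rho,\qquad\|g_\rho\|_\rho\le M,\qquad\|f_\rho\|_\infty\le M,\qquad0<r\le1.
\end{equation}
The \emph{capacity} and \emph{embedding conditions} (\cite{cdv}, \cite{fs}) are that, for $0<\la\le1$,
\begin{equation}\label{cap}
\mathrm{Tr}\big((\la I+L_K)^{-1}L_K\big)\le C_0\la^{-\beta},\qquad\|(\la I+L_K)^{-1/2}K_{\mu_x}\|_K^2\le C_0\la^{-\theta}\ \text{ a.s.},
\end{equation}
where $0<\beta\le\theta\le1$ and $C_0\ge1$. The embedding condition always holds with $\theta=1$, which is the setting of \cite{yhz}. We assume throughout that $2r+\beta>\theta$. This is automatic when $r\ge1/2$.

Let $\hh^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, let $P_v$ be the law of $\xi+v$, and set
\[
\omega(t)=\sup_{|v|\le t}\hh(P,P_v).
\]
We say that $P$ has \emph{index} $\gamma\in(0,2]$ if $\omega(t)^2=t^{\gamma+o(1)}$ as $t\to0$. Such a law has a density $p$. We say that $P$ has index $0$ if it has an atom.

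The following values are classical \cite{ih}. Laws with finite Fisher information, such as the Gaussian and Cauchy laws, have index $2$. The uniform and exponential laws have index $1$. The Gamma law with shape $a<2$ has index $a$. The density proportional to $e^{-|z|^a}$ with $0<a<1/2$ has index $1+2a$. In general $\gamma/2$ is the $L^2$-smoothness of $\sqrt p$, capped at one, so multimodal and nowhere differentiable densities are allowed. Define
\[
\varrho(\gamma)=\frac{2r}{2\theta+\gamma(2r+\beta-\theta)}.
\]

``With high probability'' means with probability tending to one as $n\to\infty$ for fixed $P$. The convergence is uniform in $d$ and in all kernels and $\rho$ that satisfy \eqref{holder}--\eqref{cap} with given constants. The estimators are defined in Section 3. They use $(\alpha,r,\beta,\theta)$ and a tolerance $\eta\in(0,1)$, and the number of ridge regressions they solve is bounded in terms of $\eta$ and $\theta$.

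\begin{thm}\label{upper}
Suppose that \eqref{holder}--\eqref{cap} hold and that $P$ is known and has index $\gamma\in[0,2]$. Then, with high probability, the estimator $\hat f$ of Section 3 satisfies
\begin{equation}\label{rate}
\|\hat f-f_\rho\|_\rho\le n^\eta\big(n^{-\varrho(\gamma)}+d^{-\alpha\min\{r,1/2\}}\big).
\end{equation}
For an arbitrary known $P$, the same bound holds with $\varrho(2)=r/(2r+\beta)$.
\end{thm}

The exponent cannot be improved for any individual noise law.

\begin{thm}\label{lower}
For every $(\alpha,r,\beta,\theta)$ as above there are $\bar X$, $k$, $K$ and a law of $x$, satisfying \eqref{holder} and \eqref{cap} with $L=C_0=2$, with the following property. Let $P$ have index $\gamma\in[0,2]$ and let $\eta>0$. For all large $n$, every $d$ and every estimator $\hat f$, there is an $f_\rho$ satisfying \eqref{reg} with $M=1$ such that
\[
\Prob\big\{\|\hat f-f_\rho\|_\rho\ge n^{-\varrho(\gamma)-\eta}\big\}\ge1/4.
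\]
\end{thm}

The exponent $\varrho(2)$ is that of Caponnetto and De Vito \cite{cdv}. It is the benchmark in DR (\cite{szabo}, \cite{fang}, \cite{bachoc}, \cite{yhz}) and in robust kernel regression (\cite{ghs}, \cite{wang}). Faster rates are known for noiseless data \cite{jco}, and concentration of the noise at a quantile is exploited in \cite{sc}. Theorems \ref{upper} and \ref{lower} cover the whole range of indices: $1/\varrho(\gamma)$ is affine in $\gamma$, and runs from the noiseless value $\theta/r$ to the Gaussian value $(2r+\beta)/r$. In particular, an atom of any positive mass makes the problem as easy, in exponent, as the noiseless one.

Irregular noise has been studied for H\"older functions on an interval, mainly with one-sided errors and local extreme values (\cite{hvk}, \cite{jmr}). The rate for smoothness $s$ is $n^{-s/(\gamma s+1)}$, which agrees with our formula at $r=1/2$ and $\beta=\theta=1/(2s)$. Those methods rely on local parametric fits, which a general RKHS does not offer. The answer is also different. For $\gamma<2$ the exponent strictly decreases with $\theta$, so regularity and eigenvalue decay no longer determine the rate. The $\rho$-estimators of \cite{bbs} allow general errors and models, but their guarantees are in a Hellinger-type loss and they are defined by a min-max problem. Hellinger rates for location and finite-dimensional linear models, under shape constraints on the noise, are obtained in \cite{cv}, \cite{wg} and \cite{cs}.

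We next drop the knowledge of $P$. The location of the noise must then be fixed by a convention, and we consider symmetry and zero mean. We say that a law of index $\gamma\in(0,2)$ is \emph{$\nu$-localized} if there are $\gamma'>\gamma$ and sets $E_t\subset[-1/t,1/t]$ of Lebesgue measure $|E_t|\le t^{1-\nu+o(1)}$ such that
\begin{equation}\label{loc}
\sup_{|v|\le t}\int_{\R\setminus E_t}\big(\sqrt{p(z+v)}-\sqrt{p(z)}\big)^2dz=O(t^{\gamma'}),\qquad t\to0.
\end{equation}
For $\nu=1$ this restricts only the tails. It holds, with $E_t$ an interval, if $P$ has all moments or if $\sqrt p$ has a square integrable derivative outside a bounded interval. Suppose next that $p$ is regular off a finite set $S$, with $\int_{\mathrm{dist}(z,S)>s}((\sqrt p)')^2=O(s^{\gamma-2})$, as in the explicit examples above. Then every $\nu\in(0,1)$ works: take $E_t=\{z:\mathrm{dist}(z,S)\le2t^{1-\nu}\}$ and $\gamma'=\gamma+\nu(2-\gamma)$.

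\begin{thm}\label{adapt}
Suppose that \eqref{holder}--\eqref{cap} hold and that $P$ has index $\gamma\in[0,2]$. If $0<\gamma<2$, suppose that $P$ is $\nu$-localized with $\nu(2r+\beta-\theta)\le2\theta$. The adaptive estimators of Section 3, which use none of $P$, $\gamma$ and $\nu$, satisfy the following with high probability.
\begin{itemize}
\item[(a)] If $P$ is symmetric about $0$, then \eqref{rate} holds.
\item[(b)] If $P$ has mean zero and finite variance, then \eqref{rate} holds with $\min\{\varrho(\gamma),1/2\}$ in place of $\varrho(\gamma)$.
\end{itemize}
Without the index and localization assumptions, both statements hold with $\varrho(2)$.
\end{thm}

When $\theta=1$, the value $\nu=1$ is always allowed. Theorems \ref{lower} and \ref{adapt} therefore give the following result under the kernel assumptions of \cite{yhz}.

\begin{cor}
Assume \eqref{holder}, \eqref{reg} with $r\in[1/2,1]$, and the first condition in \eqref{cap}. Let $P$ be an unknown symmetric law of index $\gamma$ that has all moments, or has finite Fisher information outside a bounded interval. Set $\varrho=2r/(2+\gamma(2r+\beta-1))$. If $d\ge n^{2\varrho/\alpha}$, then $\|\hat f-f_\rho\|_\rho\le2n^{-\varrho+\eta}$ with high probability. The exponent $\varrho$ is optimal even among estimators that know $P$.
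\end{cor}

Our last result shows that this gain can be out of reach of all convex losses.

\begin{thm}\label{convex}
Take $\bar X$, $k$, $K$ and the law of $x$ from Theorem \ref{lower}. Suppose that the distribution function $\Phi$ of $P$ is such that $\log(\Phi/(1-\Phi))$ is finite and Lipschitz on $\R$. Let $\eta>0$. For all large $n$ there is an $f_\rho$ satisfying \eqref{reg} with $M=1$ such that, for every $d$, every $\la>0$ and every convex $l:\R\to\R$ in place of $l_\sigma$, the solution $\hat f$ of \eqref{rdr} satisfies
\[
\Prob\big\{\|\hat f-f_\rho\|_\rho\ge n^{-\frac r{2r+\beta}-\eta}\big\}\ge1/4.
\]
\end{thm}

Theorems \ref{adapt}(a) and \ref{convex} both apply to $p(z)\propto e^{-|z|^a}$ with $a<1/2$. They also apply to the equal mixture of the standard Laplace law and the uniform law on $[-1,1]$, which has index $1$. For this mixture, with $r=1/2$ and $\beta=\theta=1$, convex losses cannot beat $n^{-1/4}$ and the learned windows give $n^{-1/3}$. By comparison, in regular linear models convexity costs a constant factor in the variance \cite{fkxs}.

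All our statements are asymptotic for a fixed noise law and identify exponents only. We do not claim that the term in $d$, or the cap $1/2$ in Theorem \ref{adapt}(b), is optimal. For laws without an index we prove only the exponent $\varrho(2)$.

\section{Sampling operator and the algorithm}

For a block $\B\subset\{1,\dots,n\}$, define the sampling operator and its scaled adjoint by
\[
S_\B f=(f(\mu_{\hat x_i}))_{i\in\B},\qquad S_\B^Tz=\frac1{|\B|}\sum_{i\in\B}z_iK_{\mu_{\hat x_i}}.
\]
Let $L_\B=S_\B^TS_\B$. Ridge regression on $\B$ with responses $z$ returns $\cS_\B z=(\la I+L_\B)^{-1}S_\B^Tz$.

There are three cases: (K) $P$ is known; (S) $P$ is unknown and symmetric; (C) $P$ is unknown and centered with finite variance. Set
\[
\epsilon=\frac{\eta\theta^2}9,\qquad\tau=n^\epsilon,\qquad q=\Big\lceil\frac1{\theta\epsilon}\Big\rceil,\qquad\Lambda=(\log n)^{q+3},\qquad w=r-\frac{\theta-\beta}2\in(0,r],
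\]
so that $\varrho(\gamma)=r/(\theta+\gamma w)$. If $\tau d^{-\alpha/2}\ge1$ we output $0$, and \eqref{rate} is trivial for large $n$. Assume from now on that $\tau d^{-\alpha/2}<1$.

\medskip\noindent\textbf{The iteration.} Given a working index $\bar\gamma\in[0,2]$, let $\la=\la(\bar\gamma)$ be the smallest positive number such that
\begin{equation}\label{lam}
n\la^{\theta+\bar\gamma w}\ge\tau^6,\qquad\la^{\max\{r,1/2\}}\ge\tau d^{-\alpha/2},\qquad\text{and in case (C)}\quad\la^r\ge\tau n^{-1/2}.
\end{equation}
Then $n^{-1/\theta}\le\la<1$. If $\bar\gamma<2$, let $\ell_*$ be the largest integer $\ell$ with $\tau^{-2\ell}\ge\la^w$. If $\bar\gamma=2$, let $\ell_*=0$. In both cases $\ell_*\le1/(2\theta\epsilon)$.

Each round $\ell=0,\dots,\ell_*$ has its own three blocks $\B_1,\B_2,\B_3$ of size $m=\lfloor n/(3\ell_*+3)\rfloor$, and all blocks are disjoint. Start from $f^{(0)}=0$. Round $\ell$ uses the scale $\sigma=\tau^{1-2\ell}$ and the residuals $\hat\xi_i=y_i-f^{(\ell)}(\mu_{\hat x_i})$. With the window $T$ and the offset $c_0$ defined below, it computes
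\begin{equation}\label{update}
f^{(\ell+1)}=\cS_{\B_3}z,\qquad z_i=f^{(\ell)}(\mu_{\hat x_i})+T(\hat\xi_i)-c_0.
\end{equation}
The output is $\hat f_{\bar\gamma}=f^{(\ell_*+1)}$. If $T$ is odd and $c_0=0$, the fixed points of \eqref{update} are the stationary points of \eqref{rdr} on $\B_3$ with $l_\sigma'=2T$. Each round is then one fixed-point step of an RDR scheme.

\medskip\noindent\textbf{The windows.} Let $\varphi$ be the standard normal density, let $Z,Z'$ be independent standard normal variables, and let $\He_j=(-1)^j\varphi^{(j)}/\varphi$ be the Hermite polynomials. Let $p_\sigma$ be the density of $\xi+\sigma Z$, and put
\[
\varphi_{j,\sigma}(z)=\sigma^{-1}(\He_j\varphi)(z/\sigma),\qquad F_j(z)=\E\varphi_{j,\sigma}(z-\xi)=(-\sigma)^jp_\sigma^{(j)}(z),\qquad\bF=(F_3,\dots,F_{q+2})^T.
\]
We write $F_{j,\sigma}$ when the scale varies. For a bounded scalar or vector function $\psi$, let
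\[
\Psi_j(y)=\int\psi(z)\varphi_{j,\sigma}(z-y)\,dz=\E[\He_j(Z)\psi(y+\sigma Z)],\qquad\text{so that}\quad\sigma\Psi_j'=\Psi_{j+1}.
\]
The window is $T=\sigma\,\bc^T\Psi_2$, where $\psi:\R\to\R^q$ and $\bc\in\R^q$ are chosen as follows. Let $\M=\int\bF\psi^T$, whose $j$-th row is $\E\Psi_{j+2}(\xi)^T$, and let $\mathbf e_1=(1,0,\dots,0)^T$. The inverse of a singular matrix is read as $0$.

In case (K), take
\[
\psi=(\bF/F_0)\,1_{\{|\bF|\le\Lambda F_0\}},\qquad\bc=\M^{-1}\mathbf e_1,\qquad c_0=\E T(\xi).
\]
In cases (S) and (C), let $\hat F_j(z)=\frac1m\sum_{i\in\B_1}\varphi_{j,\sigma}(z-\hat\xi_i)$ and $\chi=1/(m\sigma)$, and take
\[
\psi=(\hat\bF/\hat F_0)\,1_G,\qquad G=\big\{|z|\le n^{1/\theta}:\ \tau\chi\hat F_0\le|\hat\bF|^2\le\Lambda^2\hat F_0^2\big\}.
\]
Let $\hat\M$ have $j$-th row $\frac1m\sum_{i\in\B_2}\Psi_{j+2}(\hat\xi_i)^T$, and take $\bc=\hat\M^{-1}\mathbf e_1$. In case (S), replace $T$ by its odd part and set $c_0=0$. In case (C), set $c_0=\frac1m\sum_{i\in\B_3}(T(\hat\xi_i)-\hat\xi_i)$. Besides the ridge regression, a round needs only one-dimensional integrals and one $q\times q$ linear system.

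\medskip\noindent\textbf{The working index.} In case (K), $\hat f=\hat f_\gamma$, or $\hat f=\hat f_2$ if $P$ has no index. In cases (S) and (C) we use Lepski's method \cite{lepski}. Let $\Gamma$ consist of $2$ and the multiples of $\epsilon$ in $[0,2)$, and let $\|f\|_*=\|(\la(0)I+L_{\{1,\dots,n\}})^{1/2}f\|_K$. Then $\hat f=\hat f_{\hat\gamma}$, where $\hat\gamma$ is the smallest $\gamma_1\in\Gamma$ such that
\begin{equation}\label{lep}
\|\hat f_{\gamma_1}-\hat f_{\gamma_2}\|_*\le\tau\la(\gamma_2)^r\qquad\text{for all }\gamma_2\in\Gamma\text{ with }\gamma_2\ge\gamma_1.
\end{equation}

\section{Key analysis and error decomposition}

Several ingredients of the algorithm are known: pseudo-responses \cite{cox}, decreasing scales \cite{bz}, scores of the Gaussian-smoothed noise (\cite{stone}, \cite{glpv}), and locally unbiased estimators built from higher derivatives of a density \cite{bhatt}. The difficulty here is that a window of scale $\sigma$ is informative only where the current error is below $\sigma$, while ridge regression is not stable in the supremum norm.

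We therefore split the error into two parts. The first is uniformly small and shrinks in each round. The second is controlled only in $L^2$, but has the target size from the start. To keep the first part from leaking into the second, the response $v\mapsto\E T(\xi+v)$ must be linear to a high order. Proposition \ref{info} implies that this linearity costs almost nothing in variance.

\subsection{Information in the smoothed noise}

We use the joint convexity of $\hh^2$, the fact that convolution does not increase $\hh$, and the inequality $\omega(t)\le(1+t/\sigma)\omega(\sigma)$, which follows from the triangle inequality. The proof of the first lemma uses an argument of Glaeser \cite{glaeser}.

\begin{lem}\label{interp}
Let $g$ be a positive smooth density with Hellinger modulus $\omega_g$. For $j\ge3$ and $t>0$,
\[
\int\frac{(g')^2}g\le C_j\Big(t^{-2}\omega_g(t)^2+t^{2j-2}\int\frac{(g^{(j)})^2}g\Big).
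\]
\end{lem}

\begin{proof}
By scaling we may take $t=1$. For an interval $I$ of length one, put
\[
m_I=\int_Ig,\qquad A_I^2=\int_I\int_I\big(\sqrt{g(z)}-\sqrt{g(z')}\big)^2dz\,dz'+\int_I\frac{(g^{(j)})^2}g,
\]
and $N_I=\max_{0\le i\le2}\sup_I|(g-m_I)^{(i)}|$. The embedding $W^{j,1}(I)\subset C^2(I)$ and the Cauchy--Schwarz inequality give
\[
N_I\le C_j\big(\|g-m_I\|_{L^1(I)}+\|g^{(j)}\|_{L^1(I)}\big)\le C_j'\sqrt{m_I}\,A_I.
\]
If $N_I\le m_I/2$, then $(g')^2/g\le2N_I^2/m_I$ on $I$. Otherwise, let $z$ lie in the middle half of $I$ and let $v=-g'(z)/(4N_I)$. Then $|v|\le1/4$ and
\[
0\le g(z+v)\le g(z)+vg'(z)+\frac{N_Iv^2}2=g(z)-\frac{7g'(z)^2}{32N_I}.
\]
Hence $g'(z)^2/g(z)\le5N_I\le10N_I^2/m_I$. In both cases the integral of $(g')^2/g$ over the middle half of $I$ is at most a constant times $A_I^2$. Now sum over $I=[i/2,i/2+1]$, $i\in\mathbb Z$. The double integrals add up to at most $4\omega_g(1)^2$.
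\end{proof}

For $E\subset\R$, let $\I_\sigma(E)=\int_E\bF\bF^T/F_0$.

\begin{pro}\label{info}
(a) Let $P$ have index $\gamma\in(0,2)$. Then $\int F_j^2/F_0\le C_j\omega(\sigma)^2$ for $j\ge1$, and
\[
\I_\sigma(\R)\succeq\sigma^{\gamma+o(1)}I\qquad\text{as }\sigma\to0.
\]
If $P$ is $\nu$-localized, the same lower bound holds for $\I_\sigma(E)$, for some $E\subset[-1/\sigma,1/\sigma]$ with $|E|\le\sigma^{1-\nu+o(1)}$.

(b) For every $P$ we have $\int F_j^2/F_0\le j!$, and $\I_\sigma([-\sigma,\sigma])$ has a positive definite limit as $\sigma\to\infty$. If $P$ has an atom at $z_0$, then $\I_\sigma([z_0-\sigma,z_0+\sigma])$ has a positive definite limit as $\sigma\to0$.
\end{pro}

\begin{proof}
(a) \emph{Upper bound.} Since $\E\He_j(Z)=0$, we have $F_j(z)=\E[\He_j(Z)(p(z-\sigma Z)-p(z-\sigma Z'))]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{point}
\frac{F_j(z)^2}{F_0(z)}\le4\,\E\Big[\He_j(Z)^2\big(\sqrt{p(z-\sigma Z)}-\sqrt{p(z-\sigma Z')}\big)^2\Big].
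\end{equation}
The integral of the right side is at most $4\E[\He_j(Z)^2(1+|Z-Z'|)^2]\,\omega(\sigma)^2$.

\emph{Single derivatives.} Let $A_j(s)=(\int F_{j,s}^2/p_s)^{1/2}$. We claim that
\begin{equation}\label{single}
A_j(s)=s^{\gamma/2+o(1)}\quad\text{as }s\to0,\qquad\text{for }j=1\text{ and for }j\ge3.
\end{equation}
Only the lower bounds remain. Fix a small $a>0$ and let $t=s^{1-a}$. By convexity, $\hh^2(p,p_s)\le\E\omega(s|Z|)^2\le4\omega(s)^2$. Also $\hh(p_s,p_s(\cdot-v))\le|v|A_1(s)/(2s)$. Therefore
\[
\omega(t)\le4\omega(s)+\frac t{2s}A_1(s).
\]
As $\gamma>0$, we have $\omega(s)=o(\omega(t))$, so $A_1(s)\ge s^a\omega(s)$ for small $s$. Since $a$ is arbitrary, \eqref{single} holds for $j=1$. For $j\ge3$, Lemma \ref{interp} applied to $p_s$ gives
\[
A_1(s)\le C_j\big(s^a\omega(t)+s^{-(j-1)a}A_j(s)\big).
\]
Here $s^a\omega(t)=s^{\gamma/2+a(1-\gamma/2)+o(1)}$, which is $o(A_1(s))$ because $\gamma<2$. Since $a$ is arbitrary, \eqref{single} follows.

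\emph{Linear combinations.} Let $\bu=(u_3,\dots,u_{q+2})^T$ be a unit vector. We pass to a coarser scale at which one derivative dominates. Fix $0<a<1/(2q^2)$ and let $\kappa=\sigma^{-a}$. For $0\le i\le q^2$ let $s=\kappa^i\sigma\in[\sigma,\sqrt\sigma]$. Convolution with the normal law of variance $s^2-\sigma^2$ maps $F_{j,\sigma}$ to $\kappa^{-ij}F_{j,s}$. By the joint convexity of $(x,y)\mapsto x^2/y$,
\[
\bu^T\I_\sigma(\R)\bu\ge\int\frac1{p_s}\Big(\sum_ju_j\kappa^{-ij}F_{j,s}\Big)^2.
\]
For each pair $j\ne j'$ with $u_ju_{j'}\ne0$, the ratio of $|u_j|\kappa^{-ij}$ to $|u_{j'}|\kappa^{-ij'}$ lies in $(\kappa^{-1/2},\kappa^{1/2})$ for at most one $i$. There are at most $q^2$ pairs. So for some $i$ the largest coefficient, say the $j$-th, is at least $\kappa^{1/2}$ times each of the others. It is also at least $q^{-1/2}\kappa^{-q^2(q+2)}$. By \eqref{single}, $\kappa^{-1/2}\sum_{j'}A_{j'}(s)\le A_j(s)/2$ for small $\sigma$. The triangle inequality gives
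\[
(\bu^T\I_\sigma(\R)\bu)^{1/2}\ge\tfrac12q^{-1/2}\kappa^{-q^2(q+2)}A_j(s)\ge\sigma^{\gamma/2+aq^2(q+2)+o(1)},
\]
uniformly in $\bu$. Since $a$ is arbitrary, the lower bound follows.

\emph{Localization.} Take $E=E_t$ with $t=\sigma\log(1/\sigma)$, and integrate \eqref{point} over $\R\setminus E$. By \eqref{loc}, the event $\max\{|Z|,|Z'|\}\le\log(1/\sigma)$ contributes $O(t^{\gamma'})$. Its complement contributes less than any power of $\sigma$. Thus $\|\I_\sigma(\R\setminus E)\|\le\sigma^{\gamma'+o(1)}$, which is negligible as $\gamma'>\gamma$.

(b) The ratio $F_j(z)/F_0(z)$ is the conditional mean of $\He_j(Z)$ given $\xi+\sigma Z=z$. This gives the bound $j!$. By dominated convergence, as $\sigma\to0$,
\[
\sigma F_j(z_0+\sigma z)=\E(\He_j\varphi)\Big(z+\frac{z_0-\xi}\sigma\Big)\longrightarrow P\{z_0\}\,(\He_j\varphi)(z)
\]
uniformly for $|z|\le1$. Hence the matrix converges to $P\{z_0\}$ times the Gram matrix of $\He_3,\dots,\He_{q+2}$ in $L^2([-1,1],\varphi)$, which is positive definite. As $\sigma\to\infty$, the same argument applies with $z_0=0$ and with $1$ in place of $P\{z_0\}$.
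\end{proof}

\subsection{Basic bounds for the windows}

We write $A\les B$, or $B\ges A$, if $A\le b_nB$ for a deterministic sequence $b_n=n^{o(1)}$. The sequence may depend only on $P$, $\eta$ and the constants in \eqref{holder}--\eqref{cap}. Thus $\Lambda\les1$, while any positive power of $\tau$ dominates $b_n$. Throughout, $n$ is large.

Call $\bar\gamma$ \emph{valid} if $\bar\gamma=2$, or if $P$ has index $\gamma\le\bar\gamma<2$. In the latter situation, in cases (S) and (C) with $\gamma>0$, we also require $P$ to be $\nu$-localized with $\nu w\le\theta$.

Fix a valid $\bar\gamma$ and a round $\ell\le\ell_*$. Put $\delta=\la^r$. Let $J=1$ if $\ell=0$ and $J=\sigma^\gamma$ if $\ell\ge1$. Since $\sigma\ge\tau\la^w$, we have $J\ge\la^{\bar\gamma w}$. The choice of parameters then gives
\begin{equation}\label{par}
nJ\ge\tau^6\la^{-\theta},\qquad\tau^{-q}\le n^{-1/\theta}\le\delta\le\sigma/\tau\le1,\qquad\sigma/\sqrt J\le\tau.
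\end{equation}
By Proposition \ref{info}, for each fixed $j\ge1$ and a suitable set $E$,
\begin{equation}\label{inf}
\omega(\sigma)^2\les J,\qquad\int F_j^2/F_0\les J,\qquad\bu^T\I_\sigma\big(E\cap\{|\bF|\le\Lambda F_0\}\big)\bu\ges J\quad\text{for }|\bu|=1.
\end{equation}
To justify the truncation, let $\mathbf{He}=(\He_3,\dots,\He_{q+2})$. The conditional Jensen inequality gives
\[
\int_{\{|\bF|>\Lambda F_0\}}|\bF|^2/F_0\le4\,\E\big(|\mathbf{He}(Z)|-\Lambda/2\big)_+^2.
\]
This is smaller than any power of $1/n$, since $|\mathbf{He}(Z)|>\Lambda/2$ forces $|Z|>\log n$.

In case (K) we take $E=\R$. In cases (S) and (C), the set $E$ of Proposition \ref{info} has $|E|=2\sigma$ or $|E|\les\sigma^{1-\nu}$. Either way $|E|\les\sigma\la^{-\theta}$, because $\sigma\ge\la^w$ and $\nu w\le\theta$. By \eqref{par},
\begin{equation}\label{small}
E\subset[-n^{1/\theta},n^{1/\theta}],\qquad\chi|E|\les J/\tau^6.
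\end{equation}

Call $\psi$ \emph{admissible} if $|\psi|\le\Lambda$ and $\int|\psi|^2F_0\les J$.

\begin{lem}\label{mom}
Let $\psi$ be admissible and fix $j\ge1$. Uniformly in $|a|\le\sigma$ and $b\in\R$,
\begin{gather*}
\|\Psi_j\|_\infty\les1,\qquad\E|\Psi_j(\xi+a)|^2\les J,\qquad|\E\Psi_j(\xi+a)|\les J,\\
\E|\Psi_j(\xi+a+b)-\Psi_j(\xi+a)|^2\les Jb^2/\sigma^2,\qquad|\E\Psi_j(\xi+a+b)-\E\Psi_j(\xi+a)|\les J|b|/\sigma.
\end{gather*}
\end{lem}

\begin{proof}
The first bound is clear. Let $N(v)=(\int|\psi(z+v)|^2F_0(z)\,dz)^{1/2}$. By the triangle inequality in $L^2$,
\[
N(v)\le N(0)+\Lambda\omega(|v|)\les\sqrt J\,(1+|v|/\sigma).
\]
The Cauchy--Schwarz inequality and \eqref{inf} give, for every $v$,
\begin{align*}
\E|\Psi_j(\xi+v)|^2&\le j!\,N(v)^2\les J(1+|v|/\sigma)^2,\\
|\E\Psi_j(\xi+v)|&=\Big|\int\psi(z+v)F_j(z)\,dz\Big|\les N(v)\sqrt J\les J(1+|v|/\sigma).
\end{align*}
These imply the second and third bounds, and also the last two when $|b|>\sigma$. When $|b|\le\sigma$, write the increment as $\sigma^{-1}\int_a^{a+b}\Psi_{j+1}(\xi+v)\,dv$ and apply the same estimates to $\Psi_{j+1}$.
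\end{proof}

The residuals of round $\ell$ are $\hat\xi_i=\xi_i+h_i$, where $h_i=f_\rho(\mu_{x_i})-f^{(\ell)}(\mu_{\hat x_i})$. We condition on all measures and bags, and on the noise used in earlier rounds. Then the $h_i$ are deterministic, and the $\xi_i$ in the three current blocks are i.i.d.\ with law $P$. Our induction hypothesis is
\begin{equation}\label{ind}
h_i=a_i+b_i\quad(1\le i\le n),\qquad\max_i|a_i|\le U\les\sigma/\tau,\qquad\frac1n\sum_ib_i^2\les\delta^2.
\end{equation}
Since $n/m$ is bounded, this implies $\frac1m\sum_{i\in\B}h_i^2\les(\sigma/\tau)^2$ for each block $\B$.

\begin{lem}\label{learn}
In cases (S) and (C), assume \eqref{ind}. With high probability, $\psi$ is admissible and $\M$ is invertible with $\|\M^{-1}\|\les1/J$.
\end{lem}

\begin{proof}
\emph{Effect of the shifts.} Let $\bar F_j=\E\hat F_j=\frac1m\sum_{i\in\B_1}F_j(\cdot-h_i)$. By convexity and \eqref{inf},
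\begin{equation}\label{bar}
\hh^2(\bar F_0,F_0)\le\frac1m\sum_{i\in\B_1}\omega(|h_i|)^2\les J,\qquad\int|\bar\bF|^2/\bar F_0\le\int|\bF|^2/F_0\les J.
\end{equation}
By the first bound, $F_0$ may be replaced by $\bar F_0$ in the definition of admissibility. By Lemma \ref{mom} with $a=0$ and $b=h_i$, every admissible $\psi^\circ$ satisfies
\begin{equation}\label{shift}
\Big|\int\psi^\circ\,(\bar F_j-F_j)\Big|\les J/\tau,\qquad3\le j\le q+2.
\end{equation}

\emph{Sampling error.} Let $\boldsymbol\varphi=(\varphi_{3,\sigma},\dots,\varphi_{q+2,\sigma})$. Treating $|z|\le\sigma\log n$ and $|z|>\sigma\log n$ separately gives
\begin{equation}\label{ker}
|\boldsymbol\varphi(z)|\le\tfrac12\big(\Lambda\varphi_{0,\sigma}(z)+\chi\big).
\end{equation}
Each summand of $\hat F_0(z)$ and $\hat\bF(z)$ is $O(\chi)$. By \eqref{ker}, the variances are $\les\chi(\bar F_0(z)+\chi)$. Apply Bernstein's inequality on a grid of mesh $\sigma/m$ in $[-n^{1/\theta},n^{1/\theta}]$, which has polynomially many points. All the functions involved have Lipschitz constant $O(\sigma^{-2})$, so they vary by $O(\chi)$ between grid points. With high probability, on the whole interval,
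\begin{equation}\label{dev}
|\hat F_0-\bar F_0|+|\hat\bF-\bar\bF|\les\sqrt{\chi(\bar F_0+\chi)}.
\end{equation}
In particular $\hat F_0\les\bar F_0+\chi$ and $\bar F_0\les\hat F_0+\chi$ there.

On $G$ we have $\hat F_0\ge\tau\chi/\Lambda^2\ge\chi$. So on $G$ the right side of \eqref{dev} is
\[
\les\sqrt{\chi\hat F_0}\le\tau^{-1/2}|\hat\bF|\le\tau^{-1/2}\Lambda\hat F_0.
\]
Thus $\bar F_0=(1+o(1))\hat F_0$ and $|\bar\bF-\hat\bF|\les\tau^{-1/2}|\hat\bF|$ on $G$. Let $\hat\I=\int_G\hat\bF\hat\bF^T/\hat F_0=\int\hat\bF\psi^T$. By \eqref{bar}, $\mathrm{Tr}\,\hat\I\les J$ and $\int|\psi|^2\bar F_0\les J$, so $\psi$ is admissible. Together with \eqref{shift}, this gives
\begin{equation}\label{close}
\|\M-\hat\I\|\les\tau^{-1/2}J.
\end{equation}

\emph{Lower bound for $\hat\I$.} For a unit vector $\bu$ let $\psi_\bu=(\bu^T\bF/F_0)1_{E\cap\{|\bF|\le\Lambda F_0\}}$. This function is admissible. By \eqref{inf}, \eqref{shift} and \eqref{small},
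\[
\int\psi_\bu\,\bu^T\bar\bF\ges J,\qquad\int\psi_\bu^2\,(\bar F_0+\chi)\les J.
\]
At a point of $E\setminus G$, either $|\hat\bF|^2<\tau\chi\hat F_0$ or $|\hat\bF|>\Lambda\hat F_0$. In the second case \eqref{ker} gives $|\hat\bF|\le\chi$. With \eqref{dev}, we get $|\hat\bF1_G-\bar\bF|\les\sqrt{\tau\chi(\bar F_0+\chi)}$ on all of $E$. Hence
\[
\Big|\int\psi_\bu\,\bu^T(\hat\bF1_G-\bar\bF)\Big|\les\sqrt{\tau\chi|E|}\,\sqrt J\les\tau^{-5/2}J.
\]
It follows that
\[
J\les\int_G\psi_\bu\,\bu^T\hat\bF\le\Big(\int\psi_\bu^2\hat F_0\Big)^{1/2}(\bu^T\hat\I\bu)^{1/2}\les\sqrt J\,(\bu^T\hat\I\bu)^{1/2}.
\]
So $\bu^T\hat\I\bu\ges J$ uniformly in $\bu$, and \eqref{close} completes the proof.
\end{proof}

Let $Q(v)=\E T(\xi+v)-v$. Here and in the next proposition, the expectation is over a fresh $\xi$ with $T$ held fixed.

\begin{pro}\label{win}
Assume \eqref{ind}. With high probability, uniformly in $|a|\le U$ and $b\in\R$,
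\begin{gather}
\|T\|_\infty\les\sigma/J,\qquad\E T(\xi+a)^2\les\sigma^2/J,\label{w1}\\
|Q(a+b)-Q(a)|\les|b|,\qquad\E\big(T(\xi+a+b)-T(\xi+a)\big)^2\les b^2/J,\label{w2}\\
|Q(a)-Q(0)|\les\delta+\sigma/\sqrt{nJ}.\label{w3}
\end{gather}
In cases (K) and (S), $c_0=Q(0)$.
\end{pro}

\begin{proof}
Consider first $T=\sigma\bc^T\Psi_2$, before any symmetrization. For $j\ge1$,
\begin{equation}\label{der}
\sigma^{j-1}Q^{(j)}(v)=\bc^T\E\Psi_{j+2}(\xi+v)-1_{\{j=1\}}.
\end{equation}
We show that
\begin{equation}\label{jet}
|\bc|\les1/J,\qquad\sigma^j\min_{|v|\le U}|Q^{(j)}(v)|\les\delta+\sigma/\sqrt{nJ}\quad(1\le j\le q).
\end{equation}
In case (K), \eqref{inf} shows that $\psi$ is admissible and that $\|\M^{-1}\|\les1/J$. Also $Q^{(j)}(0)=0$ for $1\le j\le q$ by \eqref{der}. So \eqref{jet} holds.

In cases (S) and (C), condition on $\B_1$ and use Lemma \ref{learn}. By Lemma \ref{mom}, $\|\E\hat\M-\M\|\les J/\tau$, and each entry of $\hat\M$ has variance $\les J/n$. By Chebyshev's inequality, with high probability,
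\[
\|\hat\M-\E\hat\M\|\les\sqrt{J/n}\le J/\tau^3.
\]
Hence $\hat\M$ is invertible, $|\bc|\les1/J$, and $|(\E\hat\M)\bc-\mathbf e_1|\les1/\sqrt{nJ}$. By \eqref{der}, the last bound says that
\[
\sigma^j\Big|\frac1m\sum_{i\in\B_2}Q^{(j)}(h_i)\Big|\les\sigma/\sqrt{nJ},\qquad1\le j\le q.
\]
Lemma \ref{mom} gives $\sigma^j|Q^{(j)}(h_i)-Q^{(j)}(a_i)|\les|b_i|$, so replacing $h_i$ by $a_i$ costs $\les\delta$. By continuity, the average of the $Q^{(j)}(a_i)$ is a value of $Q^{(j)}$ on $[-U,U]$. This proves \eqref{jet}.

Now \eqref{w1} and \eqref{w2} follow from Lemma \ref{mom} and $|\bc|\les1/J$. Let $s_j=\sigma^j\max_{|v|\le U}|Q^{(j)}(v)|$. Lemma \ref{mom} gives $s_{q+1}\les\sigma$. By \eqref{jet} and the mean value theorem,
\[
s_j\les\delta+\sigma/\sqrt{nJ}+s_{j+1}/\tau,\qquad1\le j\le q.
\]
Therefore $|Q(a)-Q(0)|\le(U/\sigma)s_1\les\delta+\sigma/\sqrt{nJ}+\sigma\tau^{-q-1}$. By \eqref{par} the last term is at most $\delta$, which proves \eqref{w3}.

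In case (S), $\xi$ and $-\xi$ have the same law. Passing to the odd part of $T$ therefore preserves \eqref{w1}--\eqref{w3}. It replaces $Q$ by its odd part, which vanishes at $0$. In case (K), $c_0=Q(0)$ by definition.
\end{proof}

\subsection{Estimates in two-stage sampling}

Let $\|f\|_\la=\|(\la I+L_K)^{1/2}f\|_K$, so that $\|f\|_\la^2=\|f\|_\rho^2+\la\|f\|_K^2$. Let $f_\la=(\la I+L_K)^{-1}L_Kf_\rho$. The spectral theorem and \eqref{reg} give, for $\la\le\la'\le1$,
\begin{equation}\label{spec}
\begin{gathered}
\|f_\la-f_\rho\|_\rho\le M\la^r,\qquad\|f_\la\|_K\le M\la^{\min\{r-1/2,0\}},\\
\la\|(\la I+L_K)^{-1/2}f_\la\|_K\le M\la^r,\qquad\|f_\la-f_{\la'}\|_\la\le M(\la')^r.
\end{gathered}
\end{equation}
Put $\hat\phi_i=(\la I+L_K)^{-1/2}K_{\mu_{\hat x_i}}$ and $\Delta_i=f_\rho(\mu_{x_i})-f_\la(\mu_{\hat x_i})$.

\begin{lem}\label{design}
Let $\la=\la(\bar\gamma)$ for any $\bar\gamma\in[0,2]$, valid or not. With high probability, for each block $\B$ and for $\B=\{1,\dots,n\}$,
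\begin{gather}
\tfrac12(\la I+L_K)\preceq\la I+L_\B\preceq2(\la I+L_K),\label{d1}\\
\max_i\|\hat\phi_i\|_K^2\les\la^{-\theta},\qquad\frac1n\sum_i\|\hat\phi_i\|_K^2\les\la^{-\beta},\qquad\frac1n\sum_i\Delta_i^2\les\la^{2r}.\label{d2}
\end{gather}
\end{lem}

\begin{proof}
Let $\phi_i=(\la I+L_K)^{-1/2}K_{\mu_{x_i}}$. We use the operator Bernstein inequality \cite{minsker} in the following form. If $\phi_1,\dots,\phi_m$ are i.i.d.\ in a separable Hilbert space, $\|\E\phi_1\otimes\phi_1\|\le1$, and $\|\phi_1\|^2\le N$ with $N\ge1$, then
\[
\Prob\Big\{\Big\|\frac1m\sum_i\phi_i\otimes\phi_i-\E\phi_1\otimes\phi_1\Big\|>\frac14\Big\}\le CNe^{-cm/N}
\]
with absolute constants $C,c>0$. Here $N=C_0\la^{-\theta}\le C_0n/\tau^6$, so the probability tends to zero.

By the bounded differences inequality, $\max_i\|\mu_{\hat x_i}-\mu_{x_i}\|_H\les d^{-1/2}$ with high probability. Then \eqref{holder} and \eqref{lam} give
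\begin{equation}\label{bag}
\max_i\|K_{\mu_{\hat x_i}}-K_{\mu_{x_i}}\|_K\les\la^{\max\{r,1/2\}}/\tau.
\end{equation}
Hence $e:=\max_i\|\hat\phi_i-\phi_i\|_K=o(1)$. The average of $\phi_i\otimes\phi_i$ over $\B$ has norm at most $5/4$. By the Cauchy--Schwarz inequality, replacing $\phi_i$ by $\hat\phi_i$ changes it by at most $3e+e^2$ in norm. This proves \eqref{d1}.

The first two bounds in \eqref{d2} follow from $e=o(1)$, \eqref{cap} and Markov's inequality. For the third, write $\Delta_i=(f_\rho-f_\la)(\mu_{x_i})+\langle f_\la,K_{\mu_{x_i}}-K_{\mu_{\hat x_i}}\rangle_K$, and use \eqref{spec}, Markov's inequality and \eqref{bag}.
\end{proof}

On the event of Lemma \ref{design}, ridge regression on a block $\B$ has three properties. First, since $\|(\la I+L_\B)^{-1/2}S_\B^Tv\|_K^2\le\frac1m\sum_iv_i^2$, every vector $v$ satisfies
\begin{equation}\label{s1}
\|\cS_\B v\|_\la^2\le\frac2m\sum_{i\in\B}v_i^2.
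\end{equation}
Second, if the $\zeta_i$ are independent and centered, then
\begin{equation}\label{s2}
\E\|\cS_\B\zeta\|_\la^2\le\frac4{m^2}\sum_{i\in\B}\|\hat\phi_i\|_K^2\,\E\zeta_i^2.
\end{equation}
Third, $(\cS_\B v)(\mu_{\hat x_j})=\sum_{i\in\B}s_{ji}v_i$ with $s_{ji}=\frac1m\langle K_{\mu_{\hat x_j}},(\la I+L_\B)^{-1}K_{\mu_{\hat x_i}}\rangle_K$, and for all $j\le n$,
\begin{equation}\label{s3}
\max_i|s_{ji}|\les\frac{\la^{-\theta}}n,\qquad\sum_{i\in\B}s_{ji}^2\le\frac1m\big\langle K_{\mu_{\hat x_j}},(\la I+L_\B)^{-1}K_{\mu_{\hat x_j}}\big\rangle_K\les\frac{\la^{-\theta}}n.
\end{equation}

\subsection{Error decomposition and the general error bound}

\begin{thm}\label{general}
If $\bar\gamma$ is valid and $\la=\la(\bar\gamma)$, then $\|\hat f_{\bar\gamma}-f_\la\|_\la\les\la^r$ with high probability.
\end{thm}

\begin{proof}
Work on the event of Lemma \ref{design}, which does not involve the noise. We prove \eqref{ind} by induction on $\ell$. The number of rounds is bounded, so the accumulated factors remain $n^{o(1)}$ and the failure probabilities add up to $o(1)$. For $\ell=0$, take $a_i=f_\rho(\mu_{x_i})$ and $b_i=0$.

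Assume \eqref{ind} in round $\ell$. Condition also on $\B_1$ and $\B_2$, on the event of Proposition \ref{win}. For $i\in\B_3$, let $\zeta_i$ and $\zeta_i'$ be the centered versions of $T(\xi_i+a_i)$ and of $T(\xi_i+h_i)-T(\xi_i+a_i)$. By \eqref{w1} and \eqref{w2},
\[
|\zeta_i|\les\sigma/J,\qquad\E\zeta_i^2\les\sigma^2/J,\qquad\E(\zeta_i')^2\les b_i^2/J.
\]
Since $T(\hat\xi_i)=h_i+Q(h_i)+\zeta_i+\zeta_i'$, the responses in \eqref{update} are
\[
z_i=f_\la(\mu_{\hat x_i})+\big(\Delta_i+Q(h_i)-c_0\big)+\zeta_i+\zeta_i'.
\]
By \eqref{w2} and \eqref{w3}, $|Q(h_i)-Q(0)|\les|b_i|+\delta+\sigma/\sqrt{nJ}$. In cases (K) and (S), $c_0=Q(0)$. In case (C),
\[
c_0-Q(0)=\frac1m\sum_{i\in\B_3}\big(Q(h_i)-Q(0)+\zeta_i+\zeta_i'-\xi_i\big).
\]
In that case $\sigma/\sqrt{nJ}\le\tau n^{-1/2}\le\delta$, so Chebyshev's inequality gives $|c_0-Q(0)|\les\delta$ with high probability. In all cases we can therefore write
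\[
\Delta_i+Q(h_i)-c_0=v_i+v_i',\qquad\max_i|v_i|\les\frac\sigma{\sqrt{nJ}},\qquad\frac1m\sum_{i\in\B_3}(v_i')^2\les\delta^2.
\]
This gives the decomposition $f^{(\ell+1)}-f_\la=f_A+f_B$, where
\[
f_A=\cS_{\B_3}(\zeta+v),\qquad f_B=\cS_{\B_3}(\zeta'+v')-\la(\la I+L_{\B_3})^{-1}f_\la.
\]

\emph{The part $f_B$.} By \eqref{s2}, \eqref{d2} and \eqref{par}, $\E\|\cS_{\B_3}\zeta'\|_\la^2\les\la^{-\theta}\delta^2/(nJ)\le\delta^2$. The term with $v'$ is bounded by \eqref{s1}. The last term has norm at most $2M\delta$, by \eqref{d1} and \eqref{spec}. Hence, with high probability,
\begin{equation}\label{fb}
\|f_B\|_\la\les\delta.
\end{equation}

\emph{The part $f_A$.} By \eqref{s1}, \eqref{s2} and \eqref{d2}, with high probability,
\begin{equation}\label{fa}
\|f_A\|_\la\les\sigma\sqrt{\la^{-\beta}/(nJ)}.
\end{equation}
For pointwise bounds, use $|(\cS_{\B_3}v)(\mu_{\hat x_j})|\le\|\hat\phi_j\|_K\|\cS_{\B_3}v\|_\la$. For $\cS_{\B_3}\zeta$, use \eqref{s3}, Bernstein's inequality and a union bound over $j\le n$. With high probability,
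\[
\max_{j\le n}|f_A(\mu_{\hat x_j})|\les\sigma\Big(\sqrt{\frac{\la^{-\theta}}{nJ}}+\frac{\la^{-\theta}}{nJ}\Big)\le\frac{2\sigma}{\tau^3}.
\]
The next scale is $\sigma/\tau^2$. So \eqref{ind} holds in round $\ell+1$ with $a_j=-f_A(\mu_{\hat x_j})$ and $b_j=\Delta_j-f_B(\mu_{\hat x_j})$. The bound on the $b_j$ follows from \eqref{d1}, \eqref{d2} and \eqref{fb}.

It remains to evaluate \eqref{fa} in the last round. If $\bar\gamma<2$, the maximality of $\ell_*$ gives $\sigma<\tau^3\la^w$. Then \eqref{par} gives $\|f_A\|_\la\les\la^{w+(\theta-\beta)/2}=\la^r$. If $\bar\gamma=2$, then $\sigma=\tau$, $J=1$ and $n\la^{2r+\beta}\ge\tau^6$, which again give $\|f_A\|_\la\les\la^r$. Together with \eqref{fb}, this proves the theorem.
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{upper}}

For a valid $\bar\gamma$, Theorem \ref{general} and \eqref{spec} give $\|\hat f_{\bar\gamma}-f_\rho\|_\rho\les\la(\bar\gamma)^r$. Since $\varrho(\bar\gamma)\le1/\theta$, the choice \eqref{lam} gives
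\begin{equation}\label{final}
\la(\bar\gamma)^r\le\tau^{6/\theta}\big(n^{-\varrho(\bar\gamma)}+d^{-\alpha\min\{r,1/2\}}\big),
\end{equation}
with an additional term $\tau n^{-1/2}$ in case (C). In case (K), the index $\gamma$ is valid when it exists, and $2$ is always valid. Since $6\epsilon/\theta<\eta$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{adapt}}

Let $\gamma_0$ be the smallest element of $\Gamma$ with $\gamma_0\ge\gamma$. Without the index and localization assumptions, let $\gamma_0=\gamma=2$. The condition on $\nu$ reads $\nu w\le\theta$, so every $\gamma_2\in\Gamma$ with $\gamma_2\ge\gamma_0$ is valid.

The function $\la(\cdot)$ is nondecreasing, and $\|f\|_\la$ is nondecreasing in $\la$. By Lemma \ref{design}, with high probability $\|\cdot\|_*$ is within a factor $\sqrt2$ of $\|\cdot\|_{\la(0)}$. Theorem \ref{general} and the last bound in \eqref{spec} then give, with high probability,
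\[
\|\hat f_{\gamma_0}-\hat f_{\gamma_2}\|_*\les\la(\gamma_2)^r\qquad\text{for all }\gamma_2\in\Gamma\text{ with }\gamma_2\ge\gamma_0.
\]
So $\gamma_0$ satisfies \eqref{lep}, and $\hat\gamma\le\gamma_0$. Applying \eqref{lep} to $\hat\gamma$ with $\gamma_2=\gamma_0$, we obtain
\[
\|\hat f-f_\rho\|_\rho\le\sqrt2\,\|\hat f_{\hat\gamma}-\hat f_{\gamma_0}\|_*+\|\hat f_{\gamma_0}-f_\rho\|_\rho\les\tau\la(\gamma_0)^r.
\]
Finally $|\varrho'|\le\theta^{-2}$ and $\gamma_0-\gamma\le\epsilon$, so $n^{-\varrho(\gamma_0)}\le\tau^{1/\theta^2}n^{-\varrho(\gamma)}$. By \eqref{final}, the total loss is at most $\tau^{8/\theta^2}n^{o(1)}\le n^\eta$. In case (C), the additional term in \eqref{final} gives the cap $1/2$.\qed

\subsection{Proof of Theorem \ref{lower}}

\emph{The kernels.} For $\ell\ge1$ let $N_\ell=\lfloor2^{\beta\ell}/\ell^2\rfloor$. Let $\bar X$ be the one-point compactification of the discrete set of triples $(\ell,j,\pm)$ with $1\le j\le N_\ell$. Put $k(v,v)=\ell^{-2}$ for $v=(\ell,j,\pm)$, and let $k$ vanish at all other pairs. This kernel is continuous and positive semidefinite. For a probability measure $x$, set
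\[
e_{\ell,j}(\mu_x)=x\{(\ell,j,+)\}-x\{(\ell,j,-)\},\qquad K(\mu,\mu')=\sum_{\ell,j}\ell^{-2}2^{-(1-\theta)\ell}e_{\ell,j}(\mu)e_{\ell,j}(\mu').
\]
Then $K(\mu,\mu)\le1$ and $\|K_\mu-K_{\mu'}\|_K^2\le2\|\mu-\mu'\|_H^2$. Since $\|\mu-\mu'\|_H\le\sqrt2$, condition \eqref{holder} holds with $L=2$.

\emph{The design.} Let $x$ be the Dirac measure at $(\ell,j,\pm)$ with probability $\pi_\ell=2^{-\theta\ell}/4$ for each triple. These probabilities add up to at most $\sum_\ell1/(2\ell^2)<1$. The remaining mass goes to the Dirac measure at infinity. Every bag reveals its measure, so $d$ plays no role.

The $e_{\ell,j}$ are orthogonal, with $\|e_{\ell,j}\|_\rho^2=2\pi_\ell$. They are the eigenfunctions of $L_K$, with eigenvalues $\la_\ell=2^{-\ell}/(2\ell^2)$. Since $\la_\ell/(\la_\ell+\la)\le(2^{-\ell}/\la)^a$ for all $a\in[0,1]$,
\[
\sum_\ell\frac{N_\ell\la_\ell}{\la_\ell+\la}\le2\la^{-\beta},\qquad\frac1{2\pi_\ell}\cdot\frac{\la_\ell}{\la_\ell+\la}\le2\la^{-\theta}.
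\]
This is \eqref{cap} with $C_0=2$.

\emph{The hypotheses.} We use Assouad's method \cite{tsybakov}. Fix $a>0$ with $a/\theta<\eta$, and take
\begin{equation}\label{level}
\ell=\Big\lceil\frac{(1+a)\log_2n}{\theta+\gamma w}\Big\rceil,\qquad t=\frac{\la_\ell^r}{\sqrt{2\pi_\ell N_\ell}}=2^{-\ell(w+o(1))}.
\end{equation}
For $\iota\in\{0,1\}^{N_\ell}$ let $f_\iota=t\sum_j\iota_je_{\ell,j}$. Then $\|f_\iota\|_\rho\le\la_\ell^r$, and $t\le1$ for large $n$. So \eqref{reg} holds with $M=1$.

Given an estimator $\hat f$, let $\hat\vartheta_j=\langle\hat f,e_{\ell,j}\rangle_\rho/(2\pi_\ell)$ and $\hat\iota_j=1_{\{\hat\vartheta_j>t/2\}}$. Let $R$ be the fraction of indices $j$ with $\hat\iota_j\ne\iota_j$. By Bessel's inequality,
\begin{equation}\label{ham}
\|\hat f-f_\iota\|_\rho^2\ge\la_\ell^{2r}R/4.
\end{equation}
If $\iota$ and $\iota'$ differ in one coordinate, the squared Hellinger distance between the two laws of the data is at most
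\[
2n\pi_\ell\,\omega(t)^2\le n\,2^{-\ell(\theta+\gamma w+o(1))}\longrightarrow0.
\]
Hence the average of $\E R$ over $\iota$ is at least $1/2-o(1)$. Since $R\le1$, some $\iota$ has $\Prob\{R\ge1/4\}\ge1/3-o(1)$. On this event, \eqref{ham} gives
\[
\|\hat f-f_\iota\|_\rho\ge\la_\ell^r/4=n^{-(1+a)\varrho(\gamma)+o(1)}\ge n^{-\varrho(\gamma)-\eta}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{convex}}

Use the construction above with $\gamma=2$ in \eqref{level}, so that $n\pi_\ell t^2\to0$. The functional in \eqref{rdr} separates over the coefficients of $f$ in the basis $e_{\ell,j}$. Fix $j$ and let $s_i=e_{\ell,j}(\mu_{x_i})\in\{0,\pm1\}$. Then $\hat\vartheta_j$ is the unique minimizer of
\[
\vartheta\longmapsto\frac1n\sum_{i:\,s_i\ne0}l\big(s_i(\vartheta-s_iy_i)\big)+\la\ell^22^{(1-\theta)\ell}\vartheta^2.
\]
By convexity, the right derivative of this function is nonincreasing in each $s_iy_i$. So $\hat\vartheta_j$ is nondecreasing in each $s_iy_i$. Its law depends only on the value of $\iota_j$. Let $p_0$ and $p_1$ be the probabilities that $\hat\iota_j=1$ when $\iota_j=0$ and when $\iota_j=1$.

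Let $A$ be the Lipschitz constant of $\Theta=\log(\Phi/(1-\Phi))$, and let $\Xi$ be the generalized inverse of $\Theta$. We may write $\xi_i=\Xi(W_i)$ with $W_i$ standard logistic. Since $\Theta(\Xi(z))=z$, we have $\Xi(z+At)\ge\Xi(z)+t$ for all $z$. For $s_i\ne0$ it follows that
\[
s_iy_i=s_i\Xi(W_i)\ \text{ if }\iota_j=0,\qquad s_iy_i=t+s_i\Xi(W_i)\le s_i\Xi(W_i+s_iAt)\ \text{ if }\iota_j=1.
\]
By monotonicity, $p_1-p_0$ is at most the total variation distance between the laws of $(x_i,W_i)_{i\le n}$ and $(x_i,W_i+s_iAt)_{i\le n}$. The logistic law has finite Fisher information, so the squared Hellinger distance between these laws is $O(n\pi_\ell t^2)$. Thus $p_1-p_0\le o(1)$, uniformly in the loss and in $\la$.

Choose $\iota$ with $\lfloor N_\ell/2\rfloor$ coordinates equal to one. For every convex loss and every $\la>0$,
\[
\E R\ge\tfrac12(p_0+1-p_1)-o(1)\ge\tfrac12-o(1).
\]
The conclusion follows from \eqref{ham} as in the proof of Theorem \ref{lower}.\qed

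\begin{thebibliography}{99}\small
\bibitem{bachoc} F. Bachoc, L. B\'ethune, A. Gonz\'alez-Sanz and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
\bibitem{bbs} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 2017.
\bibitem{bhatt} A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1946.
\bibitem{bz} A. Blake and A. Zisserman. \emph{Visual Reconstruction}. MIT Press, 1987.
\bibitem{cdv} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{cs} S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\bibitem{cv} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
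\bibitem{cox} D. D. Cox. Asymptotics for M-type smoothing splines. \emph{Ann. Statist.} 11, 1983.
\bibitem{fang} Z. Fang, Z.-C. Guo and D.-X. Zhou. Optimal learning rates for distribution regression. \emph{J. Complexity} 56, 2020.
\bibitem{fkxs} O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688.
\bibitem{fs} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13, 1963.
\bibitem{ghs} Z.-C. Guo, T. Hu and L. Shi. Gradient descent for robust kernel-based regression. \emph{Inverse Problems} 34, 2018.
\bibitem{glpv} S. Gupta, J. C. H. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. \emph{NeurIPS}, 2022.
\bibitem{hvk} P. Hall and I. Van Keilegom. Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli} 15, 2009.
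\bibitem{ih} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{jmr} M. Jirak, A. Meister and M. Rei\ss. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.} 42, 2014.
\bibitem{jco} K.-S. Jun, A. Cutkosky and F. Orabona. Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. \emph{NeurIPS}, 2019.
\bibitem{lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1991.
\bibitem{minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{sc} I. Steinwart and A. Christmann. Estimating conditional quantiles with the help of the pinball loss. \emph{Bernoulli} 17, 2011.
\bibitem{stone} C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 1975.
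\bibitem{szabo} Z. Szab\'o, B. K. Sriperumbudur, B. P\'oczos and A. Gretton. Learning theory for distribution regression. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wang} C. Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333.
\bibitem{wg} Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\bibitem{yhz} Z. Yu, D. W. C. Ho and D.-X. Zhou. Robust kernel-based distribution regression. arXiv:2104.10637.
\end{thebibliography}

\end{document}
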